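# Identification of Expanding Circle Maps and Their Gibbs Measures from Non-Generating Codings

Claude

*Autonomous unpublished manuscript*

A smooth expanding map of the circle, equipped with the Gibbs measure of a smooth potential, is observed only through $N$ thresholds. We prove that, for almost every position of the thresholds, the law of the observed symbols determines the map, the measure and the thresholds up to conjugacy, among all such systems with fewer than $2N$ thresholds. The partition need not be generating: one bit per iterate is enough, however large the entropy. Maximum likelihood over a compact family of such systems, containing the true one, then identifies it from a single sample.

**KEY WORDS:** Gibbs measures; identifiability; non-generating partitions; transfer operators; maximum likelihood.

## 1. INTRODUCTION

An instrument of finite precision turns an orbit into a sequence of symbols, by reporting in which of a few regions the state lies. When the regions form a generating Markov partition, essentially nothing is lost. But the regions of an actual instrument are fixed with no knowledge of the dynamics, and they have no reason to be Markov or generating. A binary record carries entropy at most $\log 2$, so it cannot be generating for a system of larger entropy.

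Two questions must then be kept apart. One is whether the record determines the *orbit*, and in general it does not. The other is whether the statistics of the record determine the *system*, that is, the map, its invariant measure and the instrument itself. This article is about the second question.

In ref. 1, J.-R. Chazottes, E. Floriani and R. Lima studied how to estimate a potential and a grammar from a symbolic sample, continuing the work of P. Collet, A. Galves and A. Lopes.⁽²⁾ Their stated motivation was to learn about the dynamical system behind an encoded experimental signal. Their criteria, like the universal scheme of ref. 3, concern the law of the symbols, and leave open the passage from this law to the system.

The same gap appears in later work on indirect observations. In ref. 4, maximum likelihood is proved consistent modulo the relation of producing the same observed law. In ref. 5, which treats trajectories quantized by a known partition, the limiting class consists of the parameters whose label sequences support the observed process. In ref. 6 it is shown that a misplaced threshold can severely misrepresent a chaotic map, and in particular its entropy. Positive results assume more informative data: a real-valued observable for delay embeddings,⁽⁷˒⁸⁾ or a conjugacy given in advance for the rigidity theorem of M. Shub and D. Sullivan.⁽⁹⁾

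We close this gap for $C^\infty$ expanding maps of the circle with $C^\infty$ potentials. Take any such map and choose $N$ thresholds at random. Almost surely, and for every potential, any system of this kind with fewer than $2N$ thresholds and the same symbolic law is conjugate to the original one. No genericity is asked of the maps, of the potentials, or of the competing thresholds. For absolutely continuous measures the conjugacy is smooth. The bound $2N$ is optimal, and some thresholds do have to be excluded. We know of no earlier identification theorem for an infinite-dimensional class of noiseless chaotic systems seen through an unknown finite partition that loses entropy.

The proof rests on the following observation. Conditioning on a word creates a density with jumps, and these jumps travel along the orbits of the thresholds. They are exponentially small, and may be buried under the smooth part of the density. We show that, among the exponentially many words of a given length, there are linear combinations which erase the smooth part faster than any prescribed exponential while keeping a chosen jump. The orbit of a threshold then becomes a probe which explores the whole circle, and which any competing system must imitate.

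Several ingredients are borrowed. Expressing equality of laws through an invariant subspace is classical for hidden Markov chains.⁽¹⁰˒¹¹⁾ Jumps carried by the orbits of discontinuities appear in Parry's invariant density⁽¹²⁾ and are central in refs. 13 and 14. The derivative estimates for transfer operators are standard,⁽¹⁵⁾ and the selection of a basis of maximal volume is Auerbach's argument.

Section 2 collects definitions and known facts. Section 3 states the main theorem and describes typical thresholds. Sections 4, 5 and 6 contain the proof. Section 7 treats identification from one sample, and Section 8 discusses what remains open.

## 2. MEMORANDUM

### 2.1. Expanding Maps and Gibbs Measures

We refer to refs. 15 and 16 for this subsection. Let $\mathbb S=\mathbb R/\mathbb Z$. Smooth means $C^\infty$. An *expanding map* is a smooth $f:\mathbb S\to\mathbb S$ with $|f'|\ge\lambda>1$. We put $d=|\deg f|$ and $S_n\phi=\sum_{j<n}\phi\circ f^j$.

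A Hölder potential $\phi$ has a unique invariant Gibbs measure $\mu$. It is mixing, has no atoms, and charges every arc. Two potentials have the same Gibbs measure if and only if they are *equivalent*, that is, differ by a coboundary and a constant. The absolutely continuous invariant measure is the Gibbs measure of $-\log|f'|$, and has a smooth positive density.

Every smooth potential is equivalent to a smooth *normalized* one, for which the operator
$$\mathcal Lu(y)=\sum_{fx=y}e^{\phi(x)}u(x)$$
satisfies $\mathcal L1=1$ and $\int\mathcal Lu\,d\mu=\int u\,d\mu$. We always normalize. The inverse branches $\zeta$ of $f^n$ satisfy
$$|\zeta^{(j)}|\le C_j\lambda^{-n},\qquad |(S_n\phi\circ\zeta)^{(j)}|\le C_j\qquad(j\ge1).\tag{1}$$
If $f^n$ is injective on an arc $I$ and $x\in I$, then
$$\mu(I)\asymp e^{S_n\phi(x)}\mu(f^nI),\tag{2}$$
where $\asymp$ means equality up to a bounded factor.

Choose a fixed point $o$ of $f$. The closed arcs between consecutive points of $f^{-n}o$ are the *cells* of depth $n$. They are labelled by strings of $n$ *digits*, each taking $d$ values. If $\eta$ is the Gibbs measure of a Hölder potential, $Z$ is a cell of depth $n$, $Z'$ is any cell and $t\ge n$, then
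$$\eta(Z\cap f^{-n}Z')\asymp\eta(Z)\eta(Z'),\qquad |\eta(Z\cap f^{-t}Z')-\eta(Z)\eta(Z')|\le Ce^{-(t-n)/C}.\tag{3}$$
The first relation implies the *finite energy* property: any pattern on $\ell$ given digits has conditional probability at least $C^{-\ell}$, given any finite set of other digits.

### 2.2. Codings

A *coding* consists of a finite set $D\subset\mathbb S$ of *thresholds* and a locally constant map $c$ from $\mathbb S\setminus D$ to a finite alphabet, with different values on the two sides of each threshold. For a word $w=w_0\cdots w_{n-1}$, put
$$[w]=\{x:\ f^jx\notin D\text{ and }c(f^jx)=w_j\text{ for }0\le j<n\}.$$
This *cylinder* is a finite union of open arcs. A point lies in the closure of at most two cylinders of a given length. We write $\kappa_n(x)=w$ if $x\in[w]$, and $\kappa(x)$ for the infinite itinerary when it is defined.

A *coded system* $(f,\phi,c)$ consists of an expanding map, a smooth potential and a coding. Its *law* is $\mathbf P(w)=\mu([w])$. It is *conjugate* to $(g,\psi,c')$, with Gibbs measure $\nu$, if some homeomorphism $H$ of the circle satisfies
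$$H\circ f=g\circ H,\qquad c'\circ H=c,\qquad H_*\mu=\nu.$$
In that case $H$ is Hölder, and $\psi\circ H$ is equivalent to $\phi$.

**Lemma 1.** Let $D\neq\emptyset$ and let $\eta$ be a Gibbs measure. There are $C,\gamma>0$ such that, for every word $w$ of length $n$, the cells of depth $n$ meeting $[w]$ have total $\eta$-measure at most $Ce^{-\gamma n}$.

*Proof.* Take two cells of a common depth $\ell$, disjoint from $D$ and carrying different letters. For each $j\le n-\ell$, the letter $w_j$ forbids one of these two strings of digits at position $j$. Apply finite energy at $j=0,\ell,2\ell,\dots$ ∎

## 3. IDENTIFICATION OF CODED SYSTEMS

### 3.1. The Main Result

**Theorem 1 (Identification from the law).** Let $f$ be an expanding map and $N\ge2$. Let $\eta$ be Lebesgue measure, or the Gibbs measure of any Hölder potential for $f$. For $\eta^N$-almost every choice of $N$ thresholds, the following holds for every coding $c$ with these thresholds and every smooth potential $\phi$.

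Any coded system with fewer than $2N$ thresholds and the same law as $(f,\phi,c)$ is conjugate to $(f,\phi,c)$. If both Gibbs measures are absolutely continuous, the conjugacy is a smooth diffeomorphism.

For $N=2$, the theorem says that the statistics of the visits to one typical arc determine the whole system. In particular they determine the degree and the entropy $h(\mu)$, even when $h(\mu)$ is far larger than $\log2$.

**Example 1.** The maps $x\mapsto2x$ and $x\mapsto4x$, with Lebesgue measure and thresholds $\{0,1/2\}$, both produce fair coin tossing. So some thresholds must be excluded.

**Example 2.** Let $\tilde f$ be a lift of $f$ to $\mathbb R$, and put $g(y)=\tilde f(2y)/2$, $\psi(y)=\phi(2y)$ and $c'(y)=c(2y)$. The factor map $y\mapsto2y$ preserves entropy, so it sends $\nu$ to $\mu$ by the variational principle. The new system has the same law and $2N$ thresholds. So the bound in Theorem 1 cannot be improved for any system.

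### 3.2. Typical Thresholds

We may assume that $\eta$ is a Gibbs measure, since Lebesgue measure is equivalent to one. Put $\tau=1/(20\log d)$. From now on $T$ runs over the powers of 2.

**Lemma 2.** For $\eta^N$-almost every $D$ and every coding with thresholds $D$, there is $C_1$ such that the following hold for all large $T$.

**(T1)** With $n=\lceil C_1\log T\rceil$, the words $\kappa_n(f^ta)$, for $a\in D$ and $1\le t\le2T$, are defined and pairwise distinct.

**(T2)** For every $a\in D$, every interval of integers $\mathcal T\subset[0,2T]$, and every union $U$ of cells of a common depth at most $\tau\log T$,
$$\big|\#\{t\in\mathcal T:f^ta\in U\}-|\mathcal T|\,\eta(U)\big|\le T^{9/10}.$$

*Proof.* Almost surely, the points $f^ta$ with $t\ge1$ avoid $D$ and the endpoints of all cells.

1. The coding depends on the random thresholds, so we use events that do not mention it. Fix cells $Z_1,Z_2$ of a common depth $\ell$, and cells $O_1,\dots,O_{\ell-1}$. There are countably many such choices. To distinct pairs $(a,t),(a',t')$ with $t\le t'$ we associate the following event.

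   - If $a\ne a'$ or $t'-t\ge\ell$: no $s<n$ satisfies both $f^{t+s}a\in Z_1$ and $f^{t'+s}a'\in Z_2$.
   - Otherwise: no $s<n$ satisfies $f^{t+s}a\in O_{t'-t}$.

   Each $s$ forbids one pattern on a bounded number of digits. A fixed proportion of the values of $s$ can be selected so that these sets of digits are disjoint. By finite energy, the event has probability at most $Ce^{-n/C}$, uniformly in the pairs. For $C_1$ large, the union of these $O(T^2)$ events has probability $O(1/T)$. By Borel–Cantelli, none of them occurs for large $T$.

   Given a coding, take $Z_1,Z_2$ with different letters, and take $O_j$ on which $c\ne c\circ f^j$. Such a cell exists because $f^j$ is ergodic. Equality of two words in (T1) would then imply the corresponding event.

2. By (3), the number of visits to a cell of depth at most $\tau\log T$, up to a time $t\le2T$, has variance $O(T\log T)$. It deviates from its mean by more than $T^{4/5}$ with probability $O(T^{-3/5}\log T)$. Sum over the $O(T^{1/20})$ cells, and over the $O(T^{1/5})$ times $t$ that are multiples of $\lceil T^{4/5}\rceil$. The result is summable in $T$. Hence the error is eventually $O(T^{4/5})$ for every cell and every interval, and $O(T^{17/20})$ for every union. ∎

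We shall prove the conclusion of Theorem 1 whenever (T1) and (T2) hold.

## 4. A CLEANING PROCEDURE

### 4.1. Null Functions

Let $(g,\psi,c')$ have the same law as $(f,\phi,c)$. Place it on a second circle $\mathbb S'$, with threshold set $D'$ and Gibbs measure $\nu$. We have $0<|D'|<2N$, since at least two letters have positive probability.

We regard the two systems as a single one on $X=\mathbb S\sqcup\mathbb S'$, with map $F$, normalized potential $\Phi$, measure $\mu+\nu$ and thresholds $\bar D=D\cup D'$. The notations $\lambda$, $\mathcal L$, $c$, $[w]$ and $\kappa$ now refer to $X$. Put
$$D_n=F\bar D\cup\dots\cup F^n\bar D,\qquad \mathcal L_wu=\mathcal L^{|w|}(1_{[w]}u).$$

An integrable function $u$ is *null* if $\int_{[w]}u=0$ for every word $w$. In particular $\int u=0$. Null functions form a closed subspace of $L^1$. This subspace is invariant under every $\mathcal L_w$, because $\int_{[v]}\mathcal L_wu=\int_{[wv]}u$. Equality of the two laws says exactly that
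$$u_0=1_{\mathbb S}-1_{\mathbb S'}\quad\text{is null.}$$

For a finite set $\Sigma\subset X$, let $W^k(\Sigma)$ be the space of functions whose derivative of order $k-1$ is Lipschitz on each component of $X\setminus\Sigma$. Its norm is $\|u\|_k=\max_{j\le k}\|u^{(j)}\|_\infty$. If $|w|=n$ and $u\in W^k(\Sigma)$, then
$$\mathcal L_wu\in W^k\big(D_n\cup F^n(\Sigma\cap[w])\big),\tag{4}$$
$$\|\mathcal L_wu\|_k\le C_k\sum_{j=0}^k\lambda^{-jn}\|u^{(j)}\|_\infty.\tag{5}$$
For (4), note that $1_{[w]}$ is constant near each $F^n$-preimage of a point outside $D_n$. For (5), differentiate each branch, and use (1) and $\mathcal L^n1=1$.

A word $w$ of length $m$ is *young* if the closure of $[w]$ meets $D_{2m}$. There are $O(m)$ young words. If $w$ is not young, then $\mathcal L_w$ maps $W^k(D_{2m})$ into $W^k(D_m)$, by (4).

We now fix the constants. Let $\gamma$ be valid in Lemma 1 for $(f,c)$, both for $\eta$ and for the measure of maximal entropy. Choose $\varepsilon>0$ with
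$$\varepsilon\le\min\{1/2,\ \log\lambda,\ \gamma/2\},\qquad 5C_1\varepsilon\le\min\{1/2,\ \gamma\tau/8\},\tag{6}$$
and put
$$B=1+\max|\Phi|,\qquad R=(200N+1)B,\qquad r=\lceil3R/\varepsilon\rceil+3.$$
Constants denoted by $C$ may depend on these choices, but not on $m$ or $T$.

### 4.2. Erasing the Smooth Part

**Lemma 3 (Cleaning).** For all large $m$ there is a set $\mathcal E_m$ of at most $e^{\varepsilon m}$ words of length $m$, containing the young words, with the following property. For every other word $w$ of length $m$ there is an operator
$$Q_w=\mathcal L_w-\sum_v\alpha_v\mathcal L_v,\qquad|\alpha_v|\le1,$$
where $v$ runs over the words of $\mathcal E_m$ that are not young, such that
$$\|Q_wu\|_r\le e^{-Rm}\|u\|_r\qquad\text{for all }u\in W^r(D_{2m}).$$

*Proof.* Put $\delta=e^{-\varepsilon m/3}\ge\lambda^{-m}$. On $W^k(\Sigma)$ there is a linear operator $\Pi$ of rank $O(\delta^{-1}+|\Sigma|)$, whose values are smooth off $\Sigma$, such that
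$$\|(u-\Pi u)^{(j)}\|_\infty\le C\delta^{k-j}\|u\|_k\quad(j\le k),\qquad\|(\Pi u)^{(j)}\|_\infty\le C\delta^{k-j}\|u\|_k\quad(k\le j\le2k).$$
To construct it, work separately on each component of $X\setminus\Sigma$, and glue Taylor polynomials of $u$ of degree $k-1$ by a partition of unity at scale $\delta$. Both bounds follow from Taylor's formula.

Let $\Pi$ be this operator for $W^r(D_{2m})$, and $\Pi'$ the one for $W^{2r}(D_m)$. If $w$ is not young, (5) gives
$$\|\mathcal L_w(u-\Pi u)\|_r\le C\delta^r\|u\|_r,\qquad\|\mathcal L_w\Pi u\|_{2r}\le C\|u\|_r.$$
Consequently
$$\|\mathcal L_wu-\Pi'\mathcal L_w\Pi u\|_r\le C\delta^r\|u\|_r.\tag{7}$$

The operators $\Pi'\mathcal L_w\Pi$, for $w$ not young, span a space of dimension at most $C\delta^{-2}$. Choose among them a basis whose determinant has maximal absolute value. By Cramer's rule, each of the operators is a combination of this basis with coefficients $|\alpha_v|\le1$. Let $\mathcal E_m$ consist of the words of the basis and the young words. By (7), the norm of $Q_w$ is at most $C\delta^{r-2}$. For large $m$ this is at most $e^{-Rm}$, and $|\mathcal E_m|\le e^{\varepsilon m}$. ∎

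The set $\mathcal E_m$ depends on the competing system, and we control only its size.

### 4.3. Jumps and Relations

Fix a smooth function $\chi$ on $[0,1/2]$, equal to 1 on $[0,1/4]$ and to 0 near $1/2$. For $x\in X$ and a polynomial $J$ of degree less than $r$, define
$$\Theta_{x,J}(x+t)=\chi(t)J(t)\qquad(0<t<1/2),$$
and $\Theta_{x,J}=0$ elsewhere. Put $|J|=\max_j|J^{(j)}(0)|$.

The *jump* of a function at $x$ is the difference between its right and left Taylor polynomials of degree $r-1$. If the jump is $J$, subtracting $\Theta_{x,J}$ removes the singularity at $x$.

Let $\zeta$ be the inverse branch of $F^n$ through $x$. The *transport* $J_n$ of $J$ is the Taylor polynomial at $F^nx$ of
$$y\mapsto\pm e^{S_n\Phi(\zeta y)}J(\zeta y-x),$$
with the sign of $\zeta'$. Transports compose, and (1) gives
$$|J_n(0)|=e^{S_n\Phi(x)}|J(0)|,\qquad|J_n|\le C_0e^{S_n\Phi(x)}\big(|J(0)|+\lambda^{-n}|J|\big).\tag{8}$$
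If $x\in[w]$ with $|w|=n$, and $v\ne w$ has the same length, then
$$\mathcal L_w\Theta_{x,J}-\Theta_{F^nx,J_n}\in W^r(D_n),\qquad\mathcal L_v\Theta_{x,J}\in W^r(D_n).\tag{9}$$

Call $J$ *tame* if $|J|\le2C_0|J(0)|$. By (8), all transports of the constant 1 are tame, and transport preserves tameness when $n$ is large. A sum of tame polynomials whose values at 0 have the same sign is tame.

**Definition.** A *relation* is a null function written as
$$u=\Theta_{p,J}+\Theta_{q,K}+\xi,$$
where:

- $p\in\mathbb S$;
- either $q\in\mathbb S'$, or $q=p$ and $K=0$;
- $J$ and $K$ are tame and not both zero;
- $\xi\in W^r(D_n)$ for some $n$.

Its *amplitude* is $A=\max(|J(0)|,|K(0)|)$, and its *ratio* is $\varrho=\|\xi\|_r/A$. It is *$m$-clean* if $\xi\in W^r(D_m)$ and $\varrho\le e^{Bm}$.

**Lemma 4.** Let $m$ be large and let $u$ be a relation with $\xi\in W^r(D_{2m})$. Suppose that $p,q\in[w]$, where $|w|=m$ and $w$ is not young. Put $u^*=Q_wu$ if $w\notin\mathcal E_m$, and $u^*=\mathcal L_wu$ otherwise. Then $u^*$ is a relation with data $(F^mp,F^mq,J_m,K_m)$ and remainder in $W^r(D_m)$. Its ratio satisfies
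$$\varrho^*\le\max\big(e^{(B-R)m}\varrho,\ e^{Bm}\big)\qquad\text{if }w\notin\mathcal E_m,\tag{10}$$
$$\varrho^*\le e^{Bm}\max(\varrho,1)\qquad\text{if }w\in\mathcal E_m.\tag{11}$$
In particular, if $w\notin\mathcal E_m$ and $u$ is $m$-clean or $2m$-clean, then $u^*$ is $m$-clean.

*Proof.* The form of $u^*$ follows from (4) and (9). By (8), $A^*\ge e^{-(B-1)m}A$. In the first case, Lemma 3 and (5) give
$$\|\xi^*\|_r\le e^{-Rm}\|\xi\|_r+Ce^{\varepsilon m}A.$$
In the second case, (5) gives $\|\xi^*\|_r\le C(\|\xi\|_r+A)$. Divide by $A^*$ and use $\varepsilon\le1/2$. ∎

## 5. RELATIONS ALONG THE ORBIT OF A THRESHOLD

We now show that clean relations exist everywhere on the circle, at a scale $m$ that does not depend on the location.

**Proposition 1.** Let $m$ be large enough. For every cell $Z\subset\mathbb S$ and every $n$, there is an $m$-clean relation with $p\in Z$ and $\kappa_n(p)=\kappa_n(q)$.

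*Proof.* Take $T$ large, depending on $m$, $Z$ and $n$. Let $M=2^Lm$ be the least number of this form with $M/2\ge\lceil C_1\log T\rceil$. Then $n\le M\le5C_1\log T$, and $|\mathcal E_M|\le T^{1/2}$ by (6). The proof has four steps.

**1. Choice of a threshold and of a time interval.** Say that $x\in\bar D$ is *attached* to $(a,t)$, where $a\in D$ and $1\le t\le T$, if $Fx\in[\kappa_M(f^ta)]$. By (T1), each $x$ is attached to at most one pair. Each $a\in D$ is attached to $(a,1)$.

Since $|D'|<2N$, some $a\in D$ has at most one point of $D'$ attached to it. Fix this $a$ and put $p_t=f^ta$. If a point $e\in D'$ is attached to $(a,t_e)$, put $q_t=g^{t-t_e+1}e$ for $t\ge t_e$. Let $t_\dagger\le\infty$ be the first $t\ge t_e$ at which $c(q_t)$ is undefined or differs from $c(p_t)$.

Call *special* the times $t_e$ and $t_\dagger$, when they exist. Call special also those $t\in[1,2T]$ for which the closure of $[\kappa_{M/2}(p_t)]$ contains a point $F^{iM/2}x$, with $x\in\bar D$ and $1\le i\le4$. By (T1), there are at most $8|\bar D|+2<24N$ special times. So there is an interval $\mathcal T\subset[0,T]$ of length at least $T/(30N)$, at distance more than $2M$ from $0$, from $T$ and from all special times.

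For $t\in\mathcal T$, the word $\kappa_M(p_t)$ is not young. Indeed, suppose that the closure of its cylinder contains $F^jx$, with $x\in\bar D$ and $1\le j\le2M$. Choose $i$ with $0\le iM/2-j<M/2$. Then $t+iM/2-j$ is special, a contradiction.

**2. A first relation.** Let $s\in\mathcal T$. Let $w=w_0\,\kappa_{s-1}(p_1)$, where $w_0$ is the letter on the right of $a$. The function $u=\mathcal L_wu_0$ is null, and $\|u\|_r\le C$. Its jump at a point $y$ is a sum of contributions from the points $x\in F^{-s}y$ at which $1_{[w]}$ is discontinuous.

Suppose that $y\notin D_M$, and let $x$ be such a point. Let $s-j$ be the last time before $s$ at which the orbit of $x$ lies in $\bar D$, and put $x'=F^{s-j}x$. Since $y=F^jx'$, we have $j>M$. Since $x$ lies in the closure of $[w]$, we have $Fx'\in[\kappa_{j-1}(p_{s-j+1})]$. Thus $x'$ is attached to $(a,s-j+1)$, which leaves two cases.

- We have $x=x'=a$ and $y=p_s$. This case does occur, and $p_s\notin D_M$ by (T1). The jump is, up to sign, a transport of 1.
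- We have $x'=e$, $y=q_s$ and $t_e<s\le t_\dagger$. All the contributing points pass through $e$ at time $t_e-1$, and only one side of $e$ carries the letter $w_{t_e-1}$. Their contributions are therefore, up to sign, transports of 1 whose values at 0 all have the same sign. Their sum is tame.

Hence $u$ is a relation with $p=p_s$ and $\xi\in W^r(D_M)$. We take $q=q_s$ if the second case occurs, and $q=p$, $K=0$ otherwise. Its ratio is at most $Ce^{(B-1)s}\le e^{BT}$.

In the second case $t_\dagger\ge s$, so $t_\dagger>\max\mathcal T+2M$. In both cases, therefore, the orbits of $p$ and $q$ have the same letters from time $s$ to time $\max\mathcal T+2M$.

**3. Cleaning at scale $M$.** Start with this relation at each of the first $M$ times of $\mathcal T$. Apply Lemma 4 repeatedly at scale $M$, along the itinerary of $a$, until $\mathcal T$ is exhausted. This gives $M$ chains of relations, one for each residue class modulo $M$.

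In one chain, consider the excess
$$E=\max(0,\ M^{-1}\log\varrho-B),$$
which vanishes exactly for $M$-clean relations. Initially $E\le BT/M$. Let $b$ be the number of steps whose word lies in $\mathcal E_M$. By (11), each of these increases $E$ by at most $B$. By (10), every other step either ends with $E=0$ or decreases $E$ by at least $R-B=200NB$.

It follows that $E$ first vanishes after a time at most $T/(200N)+M(2b+1)$. From then on, at most $2b$ steps end with $E>0$. By (T1), the sum of $b$ over the $M$ chains is at most $|\mathcal E_M|\le T^{1/2}$. So we have an $M$-clean relation at all but $2T^{1/2}$ times of the second half of $\mathcal T$.

**4. Descent to scale $m$.** Put $m_j=2^jm$, and let $\mathcal T'$ be the last third of $\mathcal T$. We look for $s\in\mathcal T'$ such that:

(i) $p_s\in Z$;

(ii) the relation of step 3 at time $s-M+m$ is $M$-clean;

(iii) $\kappa_{m_j}(p_{s-2m_j+m})\notin\mathcal E_{m_j}$ for $0\le j<L$.

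The words in (iii), taken with $j$ decreasing, fill the time interval from $s-M+m$ to $s$. Applying Lemma 4 to them in turn gives an $m$-clean relation at time $s$, with the required properties.

It remains to count. By (T2), condition (i) holds for $|\mathcal T'|\eta(Z)-o(T)$ times. Condition (ii) fails $o(T)$ times.

Suppose that $m_j<(\tau/3)\log T$. If (i) holds and (iii) fails for this $j$, then $p_{s-2m_j+m}$ lies in a certain union of cells of depth at most $\tau\log T$. By Lemma 1 and (3), this union has measure at most $Ce^{(\varepsilon-\gamma)m_j}\eta(Z)$, with $C$ independent of $Z$. By (T2), the number of such $s$ is at most
$$C|\mathcal T'|\,\eta(Z)\,e^{-\gamma m_j/2}+T^{9/10}.$$

For the larger $m_j$, keep only the first $\lfloor(\tau/3)\log T\rfloor$ letters of the words of $\mathcal E_{m_j}$. By Lemma 1, (6) and (T2), condition (iii) fails for this $j$ at most $CT^{1+\gamma\tau/8-\gamma\tau/3}+T^{9/10}$ times.

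There are $O(\log\log T)$ values of $j$. Take $m$ so large that $C\sum_je^{-\gamma m_j/2}\le1/2$, a condition independent of $Z$ and $n$. Then at least $\frac12|\mathcal T'|\eta(Z)-o(T)>0$ times satisfy (i)–(iii). ∎

## 6. CONSTRUCTION OF THE CONJUGACY

### 6.1. A Cantor Set of Clean Relations

Choose $i_0$ with $2Nd^{-i_0}\le1/4$, and a cell $V\subset\mathbb S$ disjoint from $D_{i_0}$. A *block* is a component of $f^{-m}V$ that is contained in $V$ and in a cylinder $[w]$ with $|w|=m$ and $w\notin\mathcal E_m$.

*Every cell $V'\subset V$ contains a block when $m$ is large.* Indeed, if $V'$ has depth $\ell'$, it contains $d^{m-\ell'}$ components of $f^{-m}V$. Suppose that the image of one of them under $f^{m-i}$ meets $D$, where $1\le i\le m$. Then $i>i_0$, and this image is one of at most $2N$ cells. This excludes at most
$$\sum_{i_0<i\le m}2N\max(d^{m-\ell'-i},1)\le\tfrac14d^{m-\ell'}+2N\ell'$$
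components. Each remaining component lies in a cylinder of length $m$. By Lemma 1 for the measure of maximal entropy, the words of $\mathcal E_m$ account for only $o(d^m)$ of them.

Fix $m$ large. By Lemma 1, $V$ contains cells lying in different cylinders of equal length, so we may assume that there are blocks with different words. Let $\Lambda$ be the set of points whose $f^m$-orbit stays in the union of the blocks. The blocks are disjoint, so $\Lambda$ is a Cantor set, coded by arbitrary sequences of blocks.

Let $\mathcal R$ be the set of data $\sigma=(p,q,J,K)$ of the $m$-clean relations of amplitude 1 with $p\in\Lambda$ and $\kappa(q)=\kappa(p)$. Lemma 4, followed by division by the amplitude, maps $\mathcal R$ into itself. Invariance and iteration in $\mathcal R$ refer to this map.

**Lemma 5.** The set $\mathcal R$ is compact, and every $p\in\Lambda$ occurs in it.

*Proof.* Consider $m$-clean relations of amplitude 1 with $p_i\to p\in\Lambda$ and $\kappa_i(p_i)=\kappa_i(q_i)$. By Proposition 1, such a sequence exists for every $p\in\Lambda$. Along a subsequence the data converge, and by Arzelà–Ascoli so do the remainders. The limit is an $m$-clean relation of amplitude 1. Its point $q$ lies in the closure of $[\kappa_n(p)]$ for every $n$.

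If the orbit of $q$ met $\bar D$, we would have $F^{jm}q\in D_m$ for some $j$. The word $\kappa_m(f^{jm}p)$ would then be young, contrary to the definition of $\Lambda$. So $\kappa(q)$ is defined and equals $\kappa(p)$. This proves both assertions. ∎

By compactness and invariance, there is $\delta>0$ such that, for all $\sigma\in\mathcal R$, the orbits of $p$ and $q$ stay at distance more than $\delta$ from $\bar D$.

### 6.2. Comparison of Nearby Relations

Write $\mu(p,\tilde p)$ for the signed measure of the short arc from $p$ to $\tilde p$, and similarly $\nu(q,\tilde q)$. Call $\sigma$ *degenerate* if $J=0$ or $K=0$. Iteration preserves this property.

**Lemma 6.** Let $\sigma_i$ and $\tilde\sigma_i$ be sequences in $\mathcal R$ with the same limit $(p_\infty,q_\infty,J_\infty,K_\infty)$.

(a) If all their terms have $K=0$, then $p_i=\tilde p_i$ for large $i$. If all their terms have $J=0$, then $q_i=\tilde q_i$ for large $i$.

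(b) If they lie in a compact invariant set without degenerate elements, and $p_i\ne\tilde p_i$, then
$$\frac{\nu(q_i,\tilde q_i)}{\mu(p_i,\tilde p_i)}\longrightarrow-\frac{J_\infty(0)}{K_\infty(0)}.$$

*Proof.* We drop the index $i$, and allow constants to depend on $m$. In case (a), we omit the point with zero jump from all formulas, and suppose that the other two points are distinct along a subsequence.

Let $I$ be the oriented arc from $p$ to $\tilde p$, and $I'$ the one from $q$ to $\tilde q$. With signed indicator functions, put
$$U=J(\cdot-p)1_I+K(\cdot-q)1_{I'}.$$
The difference of the two relations is $U+\Delta_0$, where
$$\Delta_0=\Theta_{\tilde p,Y}+\Theta_{\tilde q,Y'}+\xi_0.$$
Here $Y=J(\cdot+\tilde p-p)-\tilde J$, and $Y'$ is defined in the same way from $K$ and $\tilde K$. Thus $\alpha:=\max(|Y|,|Y'|)\to0$, while $\xi_0$ is bounded in $W^r(D_m)$.

Let $n$ be the largest integer such that the lifted arcs $F^{nm}I$ and $F^{nm}I'$ have length at most $\delta$. Then $n\to\infty$. By the choice of $\delta$, the arcs $I$ and $I'$ lie in a single cylinder $[w^0\cdots w^{n-1}]$, where $|w^j|=m$ and $w^j\notin\mathcal E_m$. Hence
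$$Q_{w^{n-1}}\cdots Q_{w^0}U=\mathcal L^{nm}U.$$
Put $\Delta_{j+1}=Q_{w^j}\Delta_j$. The function $\mathcal L^{nm}U+\Delta_n$ is null, so $\int U=-\int\Delta_n$.

Let $\omega_j=\max(e^{S_{jm}\Phi(\tilde p)},e^{S_{jm}\Phi(\tilde q)})$. By (8) and (9), $\Delta_j$ consists of transported jumps of size $O(\alpha\omega_j)$ and a remainder $\xi_j\in W^r(D_m)$. Lemma 3 gives
$$\|\xi_{j+1}\|_r\le e^{-Rm}\|\xi_j\|_r+O(\alpha\omega_j).$$
Since $\omega_{j+1}\ge e^{-Bm}\omega_j$, induction yields $\|\xi_n\|_r=O((\alpha+2^{-n})\omega_n)$. Evaluating $\int U$ with the help of tameness, we obtain
$$J(0)\,\mu(p,\tilde p)\,(1+o(1))+K(0)\,\nu(q,\tilde q)\,(1+o(1))=o(\omega_n).\tag{12}$$

By the maximality of $n$, one of the arcs has length bounded below at time $nm$. In case (a) there is only one arc, and by (2) its measure is comparable to $\omega_n$. This contradicts (12).

In case (b), $|J(0)/K(0)|$ is bounded above and below on the invariant set. Apply this to $\tilde\sigma$ and to its $n$th iterate. By (8), the two exponentials defining $\omega_n$ are comparable. Then (2) gives $\omega_n=O(\max(|\mu(p,\tilde p)|,|\nu(q,\tilde q)|))$, and (12) gives the limit. ∎

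**Proposition 2.** For every $\varepsilon'>0$ there are an infinite compact set $P\subset\mathbb S$, a map $q:P\to\mathbb S'$ and a number $\beta\ne0$ such that:

(i) $P$ and $q(P)$ have diameter at most $\varepsilon'$, and $\kappa(q(p))=\kappa(p)$ on $P$;

(ii) $\nu(q(p),q(\tilde p))/\mu(p,\tilde p)$ lies between $\beta/2$ and $2\beta$ for all distinct $p,\tilde p\in P$;

(iii) every gap of $P$ has measure at most $\varepsilon'\mu(I)$, where $I$ is the smallest arc containing $P$.

*Proof.* By Lemma 6(a) and compactness, the degenerate elements of $\mathcal R$ have only finitely many itineraries. Choose a finite sequence $z$ of blocks whose word is a prefix of none of them. Let $\Lambda'\subset\Lambda$ consist of the points with block sequence $b_1\,z\,b_2\,z\cdots$, where the blocks $b_j$ are arbitrary.

The elements of $\mathcal R$ with $p\in\bigcup_jf^{jm}\Lambda'$ form a compact invariant set $\mathcal R'$, since this union is finite. Every orbit in $\mathcal R'$ reaches an itinerary beginning with the word of $z$. So $\mathcal R'$ has no degenerate element.

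By Lemma 6(b), $\mathcal R'$ is covered by finitely many closed sets of diameter at most $\varepsilon'$, on each of which the ratio in (ii) lies between $\beta/2$ and $2\beta$ for some $\beta\ne0$. Their projections to the first coordinate are closed and cover $\Lambda'$. One of them therefore has interior in $\Lambda'$. It contains a set $P=\Lambda'\cap Z$, where $Z$ is a cell with $f^tZ=V$ and $f^tP=\Lambda'$ for some $t$. Choosing one element of that closed set above each $p\in P$ gives (i) and (ii).

The set $\Lambda'$ meets every block. As $m\to\infty$, it thus becomes arbitrarily dense in the fixed cell $V$. By (1) and (2), whose constants do not depend on $m$ or $t$, property (iii) holds if $m$ was taken large enough. ∎

### 6.3. Proof of Theorem 1

We lift both systems to the real line. Call a homeomorphism between open intervals *faithful* if it preserves itineraries outside a countable set. We have $F^jx\in\bar D$ exactly when the $j$th letter differs on the two sides of $x$. So a faithful map preserves this property, for each $j$.

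**1. A faithful map from the first system to the second.** Take $P$, $q$ and $I$ from Proposition 2. Parametrize $I$ by $x(t)$, $0\le t\le1$, proportionally to $\mu$. Put $y(t)=q(x(t))$ when $x(t)\in P$, and interpolate on the gaps proportionally to $\nu$.

Iterate both curves until the first time one of them has length at least $1/(2\max|F'|)$. Both then have length at most $1/2$. We keep the names $x$ and $y$ for the new curves. By (ii), (1) and (2), they are monotone and satisfy
$$\mu(x[t,t'])\asymp|t-t'|\,\mu(x[0,1]),\qquad\nu(y[t,t'])\asymp|t-t'|\,\nu(y[0,1]),\tag{13}$$
uniformly in $\varepsilon'$.

Let $\varepsilon'\to0$ and extract uniform limits, which still satisfy (13). Each limit curve is constant or injective, and at least one is injective. By (i) and (iii), every pair $(x(t),y(t))$ is a limit of pairs with the same itinerary.

If one curve were constant, the other would be covered, for every $n$, by the closures of two cylinders of length $n$. This contradicts Lemma 1. So both curves are injective, and $h=y\circ x^{-1}$ is faithful on an open interval. By (13), it makes the null sets of $\mu$ and $\nu$ correspond.

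**2. Faithful maps of the first system to itself.** Let $\pi$ be such a map, and suppose that its domain contains a lifted threshold $a$. We claim that $\pi$ is an integer translation.

The point $\pi a$ is a lifted threshold, and $\kappa(f\pi a)=\kappa(fa)$. By (T1), $\pi a=a+k$ with $k\in\mathbb Z$. Since the letters on the two sides of $a$ differ, $\pi$ is increasing. Now $\pi-k$ fixes $a$, preserves order, and preserves each discrete set $\{x:f^jx\in D\text{ for some }j\le n\}$. So it fixes the points of these sets in its domain. They are dense, which proves the claim.

**3. The conjugacy.** The maps $h_n=g^n\circ h\circ f^{-n}$, formed with the lifts, are faithful. For large $n$ the image of $h_n$ has length more than 3. Step 2 then applies to $x\mapsto h_n^{-1}(h_n(x)+1)$, and gives
$$h_n(x+k)=h_n(x)+1$$
for some integer $k\ne0$, whenever the right side is in the image of $h_n$. Counting thresholds over one period, we get $|D'|=|k|N$. Hence $|k|=1$, and $h_n$ induces a faithful homeomorphism $H_n:\mathbb S\to\mathbb S'$.

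By step 2, $H_n^{-1}\circ H_{n+1}$ is the identity. Let $H$ be the common value of the $H_n$. The identity $h_{n+1}\circ f=g\circ h_n$ gives $H\circ f=g\circ H$, and faithfulness gives $c'\circ H=c$.

The branches of $f$ and $g$ preserve null sets in both directions. So $H_*\mu$ and $\nu$ are equivalent on some arc. Both are ergodic for $g$, and therefore $H_*\mu=\nu$.

Finally, if $\mu$ and $\nu$ are absolutely continuous, they have smooth positive densities. A homeomorphism carrying one to the other is then a smooth diffeomorphism. ∎

## 7. MAXIMUM LIKELIHOOD REVISITED

We now pass from the law to a sample. Describe a coded system $\theta$ with fewer than $2N$ thresholds by its map and potential, by $2N-1$ cyclically ordered marked points, and by the letters of the arcs between them. Marked points may coincide, and adjacent letters may be equal. Maps and potentials carry the $C^\infty$ topology.

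**Theorem 2 (Maximum likelihood criterion).** Let $\theta_0$ be a coded system with $N$ thresholds, typical in the sense of Theorem 1. Let $\mathcal F$ be a compact family of systems with fewer than $2N$ thresholds, containing $\theta_0$. Let $y_n$ be the word formed by the first $n$ symbols produced by $\theta_0$, and choose $\theta_n\in\mathcal F$ with
$$\mathbf P_{\theta_n}(y_n)\ge\tfrac12\sup_{\theta\in\mathcal F}\mathbf P_\theta(y_n).$$
Then, almost surely, every limit point of $(\theta_n)$ is conjugate to $\theta_0$.

The proof follows the exponential separation scheme of refs. 4 and 17, with a counting argument to handle the moving thresholds.

*Proof.* Let $\theta'\in\mathcal F$ have Gibbs measure $\mu'$ and law $\mathbf P'\ne\mathbf P_{\theta_0}$. We find a neighborhood $\mathcal U$ of $\theta'$ which almost surely contains only finitely many $\theta_n$. Countably many such neighborhoods cover all the systems with a wrong law, so Theorem 1 then concludes the proof.

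Each expanding map is topologically conjugate to the linear map of the same degree, by a homeomorphism that locally depends continuously on the map.⁽¹⁸⁾ In these coordinates, all systems near $\theta'$ have the same linear map. Their marked points are close to those of $\theta'$, and their normalized potentials, now Hölder, are uniformly close to that of $\theta'$.

Choose a word $w$ and $\alpha>0$ with $\mathbf P_{\theta_0}(w)>\mathbf P'(w)+3\alpha$. Let $\mathcal W_n$ be the set of words of length $n$ containing at least $n(\mathbf P'(w)+2\alpha)$ occurrences of $w$. By the ergodic theorem, almost surely $y_n\in\mathcal W_n$ for large $n$.

Take a Lipschitz function $G\ge0$ with $\int G\,d\mu'<\mathbf P'(w)+\alpha$. We can require that $G\ge1$ near the closure of $[w]_{\theta'}$ and near the preimages of order less than $|w|$ of the marked points. If $\mathcal U$ is small, then $G\ge1$ on $[w]_\theta$ for all $\theta\in\mathcal U$.

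Suppose that a cell $Z$ of depth $n$ meets $[y]_\theta$, for some $y\in\mathcal W_n$ and $\theta\in\mathcal U$. Then $S_nG\ge n(\int G\,d\mu'+\alpha)-C$ on $Z$. Such deviations of Hölder Birkhoff sums are exponentially rare for a Gibbs measure.⁽¹⁹⁾ So these cells have total $\mu'$-measure at most $Ce^{-2sn}$, for some $s>0$. Shrink $\mathcal U$ so that the normalized potentials are within $s$ of that of $\theta'$. Then
$$\mu_\theta(Z)\le\sup_Ze^{S_n\phi_\theta}\le Ce^{sn}\mu'(Z).$$

Inside $Z$, the first $n$ iterates of $x$, viewed in $(0,1)$, are affine functions of $x$. Given the letters and the order of the marked points, the observed word is determined by the signs of $O(n)$ affine functions of $x$ and the $2N-1$ marked points. So only $O(n^{2N})$ words arise from the interior of $Z$ as $\theta$ varies. We obtain
$$\sum_{y\in\mathcal W_n}\ \sup_{\theta\in\mathcal U}\mathbf P_\theta(y)\le Cn^{2N}e^{-sn}.$$

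If $\theta_n\in\mathcal U$, then $\mathbf P_{\theta_0}(y_n)\le2\sup_{\theta\in\mathcal U}\mathbf P_\theta(y_n)$. The words of $\mathcal W_n$ satisfying this inequality have total probability at most $2Cn^{2N}e^{-sn}$. The Borel–Cantelli lemma finishes the proof. ∎

## 8. CONCLUSIONS AND PERSPECTIVES

For smooth expanding circle maps with smooth potentials, a typical coarse coding may lose most of the information about an orbit, yet its law identifies the system among those with fewer than twice as many thresholds. In this class, no generating partition has to be found first. The irregular orbits of misplaced thresholds, which destroy the Markov structure, are what makes identification possible.

Several questions remain. Lemma 3 uses high smoothness in an essential way, and we do not know whether Theorem 1 holds for Hölder potentials. We have not described the exceptional thresholds, and it is natural to ask whether they must have a non-dense orbit or satisfy some orbit relation or symmetry. Our argument gives no rate of convergence in Theorem 2.

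Finally, the proof is one-dimensional: it relies on the fact that only $O(m)$ singular points are created in $m$ steps. An extension to hyperbolic systems in higher dimension would require a cleaning procedure for singularities carried by hypersurfaces.
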